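\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,tabularx,xspace}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\trim}{\operatorname{trim}}
\newcommand{\Win}{\operatorname{Win}}
\newcommand{\Lose}{\operatorname{Lose}}
\newcommand{\AV}{\textsc{GreedyAV}\xspace}
\newcommand{\GC}{\textsc{GreedyCost}\xspace}
\newcommand{\I}{\mathcal{I}}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}

\begin{document}
\title{Candidate Control in Greedy Participatory Budgeting Is Smoothed Polynomial, and Destructive Control under GreedyCost Is in P for Supported Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Efficient Candidate Control in Greedy Participatory Budgeting}
\institute{}
\maketitle

\begin{abstract}
Candidate control asks whether adding or deleting a few projects can make a target project win (constructive control) or lose (destructive control) a participatory budgeting election. For \AV and \GC all four variants are NP-hard, and the deletion variants are also W[1]-hard and strongly inapproximable. We show that much of this hardness is fragile.

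Under \GC, destructive control is solvable in polynomial time, for arbitrary binary-encoded costs, whenever the target is \emph{supported}, that is, approved by at least one voter. Under \AV, it is solvable in polynomial time whenever the target costs at least an inverse-polynomial fraction of the budget. Assuming a non-uniform Exponential Time Hypothesis, we determine exactly which cost-monotone greedy rules based on score and cost admit polynomial-time destructive control of supported targets.

Constructive control stays NP-hard for such targets. However, all four variants can be solved exactly in expected polynomial time if one number, the target's cost, is perturbed by noise whose width is an inverse-polynomial fraction of the budget. For \GC and supported targets, we also give fully polynomial approximation schemes for the largest cost at which the target can be made to win, and for the probability that it loses after a random control action.
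\end{abstract}

\section{Introduction}

In \emph{election control}, introduced by Bartholdi, Tovey, and Trick~\cite{BTT}, an agent tries to influence an election by changing who takes part in it. The agent may want a chosen candidate to win (\emph{constructive} control) or to lose (\emph{destructive} control~\cite{HHR}). We study control by adding and deleting candidates in \emph{participatory budgeting} (PB), where the candidates are projects with costs and the winners must fit within a common budget~\cite{RSM}.

Most PB elections use a greedy rule. Such a rule sorts the projects once, scans the list, and funds every project that still fits. \AV sorts by the number of approvals, and \GC sorts by the number of approvals per unit of cost~\cite{TF}. The outcome is not monotone in the set of competitors. Deleting one project can make a more expensive one affordable, and so leave less money for those further down the list.

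Faliszewski \emph{et al.}~\cite{FJK} proposed candidate control as a way of explaining PB outcomes. They measure the strength of a project by the number or the total cost of the deletions that change its fate, and by the probability that random deletions do so. For both greedy rules, they proved that control is polynomial-time solvable with unary costs and NP-complete with binary costs. Schierreich and Sornat~\cite{SS} then looked for efficient ways to compute these measures. They showed that both deletion problems are W[1]-hard in the number $r$ of deletions, and that the optimal number of deletions is NP-hard to approximate within $m^{1-\epsilon}$, where $m$ is the number of projects. Their positive results include a fixed-parameter algorithm for $r$ combined with the number of distinct costs. On this evidence, they advise against the use of approximation algorithms.

In these works, the two rules and the two goals receive the same classification. We show that they differ sharply as soon as the target has a single supporter, and that efficient algorithms exist with no bound on $r$ or on the number of distinct costs.

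\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Problem & \GC, & Every priority rule, & \\
 & supported target & including \AV & \\
\midrule
Destructive, exact & $O(m^2nr)$ & $O(mr\beta)$ & Thm.~\ref{thm:destructive}\\
Constructive, exact & $n\cdot m^{\lceil r/2\rceil+O(1)}$ & $\beta\cdot m^{\lceil r/2\rceil+O(1)}$ & Thm.~\ref{thm:mitm}\\
Largest fundable cost & FPTAS & additive error $\epsilon B$ & Thm.~\ref{thm:fptas}\\
Probability of losing & FPTAS & FPTAS for polynomial $\beta$ & Thm.~\ref{thm:count}\\
Exact, random $\cost(p)$ & $O(m^2nr\phi\log 2B)$ & $O(mr\phi\log 2B)$ & Thm.~\ref{thm:smooth}\\
\bottomrule
\end{tabular}
\medskip
\caption{Our algorithms, which cover both adding and deleting projects. Here $n$ is the number of voters, $B$ is the budget, $p$ is the target, and $\beta\le 1+B/\cost(p)$. The last row gives expected times for noise of relative width $1/\phi$. The width is relative to the target's cost in the \GC column, and to $B$ in the general column.}
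\label{tab:results}
\end{table}

\subsection{Our Contribution}

Table~\ref{tab:results} summarizes our algorithms. They work for all \emph{priority rules}, which are the greedy rules that sort by score and cost and, at equal scores, never give a more expensive project a strictly higher priority. The running times depend on a ratio $\beta$ that compares the money at stake before the target is reached with the target's own cost. This ratio does not depend on the precision with which costs are stated.

Our main result is an exact $O(mr\beta)$-time algorithm for destructive control. Under \GC, every target with at least one approval has $\beta\le mn$. Hence \emph{destructive control under \GC is in P for all supported targets}. The hardness results of~\cite{FJK,SS} for this problem can therefore come only from targets that nobody approves; indeed, the target has no approvals in the reduction of~\cite[Theorem~1 and Remark~1]{FJK}. We also show that, under a non-uniform Exponential Time Hypothesis, our algorithm runs in polynomial time on supported targets for \emph{every} priority rule for which any algorithm does (Theorem~\ref{thm:dichotomy}).

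Constructive control remains NP-hard for supported targets with small $\beta$. For polynomially bounded $\beta$, we halve the exponent of the $m^r$ enumeration, up to an additive constant. In the same regime, the $m^{1-\epsilon}$ barrier disappears once we approximate the target's cost in place of the number of operations. If $r$ operations would fund the target at $1+\epsilon$ times its cost, we find at most $r$ operations that fund it at its true cost, with the budget and all other costs unchanged. We obtain related guarantees for the probabilistic measures.

Finally, we show that the remaining hardness needs a finely tuned target cost. An adversary may choose the votes, the budget, and all other costs. If the target's cost is then perturbed by an inverse-polynomial fraction of the budget, all four problems are solvable exactly in expected polynomial time, under every priority rule.

All these algorithms rest on one structural fact. The budgets for which the target loses form a union of intervals, each at least as long as the target's cost. This lets us discard most states of the natural dynamic program without any loss of exactness for destructive control.

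\subsection{Related Work}

The closest algorithms are the pseudo-polynomial dynamic programs of Faliszewski \emph{et al.}~\cite[Theorems~2 and~7]{FJK} and the parameterized algorithms of Schierreich and Sornat~\cite{SS}. Bribery-based measures for PB, including the reduction of a project's cost, were studied by Boehmer \emph{et al.}~\cite{BFJK,BFJP}. Knapsack games against a greedy follower, with different objectives, were considered by Pferschy \emph{et al.}~\cite{PNP}.

We borrow several devices from the knapsack literature. Keeping the smallest and the largest value in each cell of a grid comes from the \textsc{Subset Sum} scheme of Kellerer \emph{et al.}~\cite{KMPS}. Compressing counts at geometrically spaced ranks follows the \#\textsc{Knapsack} scheme of Gopalan \emph{et al.}~\cite{GKM}. We also use weight scaling~\cite{IK} and meet-in-the-middle~\cite{HS}. In those settings, a single linear constraint decides feasibility. In ours, every project is a new threshold test, and an error of one unit can change all later decisions. The structural fact above is what makes these devices applicable.

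Smoothed analysis is due to Spielman and Teng~\cite{ST}. Beier and V\"ocking~\cite{BV} connected it to pseudo-polynomial algorithms for binary programs with randomly perturbed linear expressions. We use their idea of increasing the precision until the answer is certified. Here the constraints depend on the solution, and only one input number is random.

\section{Preliminaries}

Let $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. All intervals $[i,j]$ are sets of integers, and $[j]=[1,j]$.

\paragraph{Participatory Budgeting.}
An election $E=(P,\cost,V,B)$ consists of a set $P$ of projects, costs $\cost\colon P\to\N$, a set $V$ of $n$ voters, and a budget $B\in\N$. Every voter approves a set of projects, and $\score(q)$ is the number of voters who approve $q$. A project is \emph{supported} if its score is positive. Ballots are listed explicitly, numbers are written in binary, and the input contains a tie-breaking order.

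\begin{definition}
A \emph{priority rule} is given by a polynomial-time testable total preorder $\succeq$ on pairs (score, cost) that is \emph{cost-monotone}: $(s,c)\succeq(s,c')$ whenever $c\le c'$. The rule scans the projects from the highest priority to the lowest, following the tie-breaking order on ties. It funds each project whose cost does not exceed the remaining budget.
\end{definition}

\AV compares pairs $(s,c)$ by $s$, and \GC compares them by $s/c$.

\paragraph{Control Problems.}
Fix a rule $f$. Destructive control by deleting candidates is the following problem.

\medskip
\noindent\begin{tabularx}{\linewidth}{lX}
\toprule
\multicolumn{2}{c}{$f$-DCDC}\\
\midrule
\emph{Input:} & An election $E$, a target $p\in P$, and an integer $r$.\\
\emph{Question:} & Can we delete at most $r$ projects other than $p$ so that $f$ does not fund $p$?\\
\bottomrule
\end{tabularx}
\medskip

\noindent In $f$-DCAC, we instead add at most $r$ projects from a given set of \emph{spoilers}, whose costs and approvals are known. In the constructive problems $f$-CCDC and $f$-CCAC, the goal is that $p$ is funded. An \emph{action} is the set of deleted or added projects. We write $m$ for the number of projects, including spoilers, and $|\I|$ for the length of the instance. We assume $1\le r\le m$. Running times count arithmetic operations and comparisons after the projects have been sorted. All numbers involved have polynomial length.

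Throughout, $x=\cost(p)$, and $q_1,\dots,q_k$ are the projects, including spoilers, that precede $p$ in the rule's order. Actions do not change this order. We set
\[
D=\min\Big\{B,\ \sum_{t=1}^k\cost(q_t)\Big\}\qquad\text{and}\qquad \beta=1+\frac{D}{x}.
\]

\begin{observation}\label{obs:beta}
Under \GC, a supported target has $\beta\le mn$.
\end{observation}
\begin{proof}
If $q$ precedes $p$, then $n/\cost(q)\ge\score(q)/\cost(q)\ge 1/x$. Thus $\cost(q)\le nx$ and $\beta\le 1+(m-1)n$.\qed
\end{proof}

For an action $X$, let $\lambda_y(X)$ be the budget that remains when the rule reaches $p$, if the cost of $p$ is changed to $y$. Then $X$ funds $p$ at cost $y$ if and only if $\lambda_y(X)\ge y$. We abbreviate $\lambda_x$ to $\lambda$. Raising the cost of $p$ never moves it earlier in the order, so
\begin{equation}\label{eq:mono}
\lambda_y(X)\ge\lambda_{y'}(X)\qquad\text{whenever } y\le y'.
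\end{equation}
In particular, an action that funds $p$ at some cost also funds it at every lower cost.

\paragraph{Leftover Functions.}
For $a,b\in\N_0$, let $g_a(b)=b-a$ if $a\le b$, and $g_a(b)=b$ otherwise. For a sequence $\sigma=(a_1,\dots,a_h)$, let $L_\sigma=g_{a_h}\circ\dots\circ g_{a_1}$. Thus $L_\sigma(b)$ is what a greedy scan of $\sigma$ leaves from the budget $b$.

An absent project behaves like a project of cost zero. We can therefore treat both operations at once by giving each position $t\in[k]$ a set of \emph{options} of the form (cost, price):
\begin{itemize}
\item a deletable project has the options $(\cost(q_t),0)$ and $(0,1)$;
\item a spoiler has the options $(0,0)$ and $(\cost(q_t),1)$;
\item any other project has only the option $(\cost(q_t),0)$.
\end{itemize}
An action $X\subseteq\{q_1,\dots,q_k\}$ is then a choice of one option per position. Its total price is $|X|$, and $\lambda(X)=L_\sigma(B)$ for the sequence $\sigma$ of chosen costs. Projects after $p$ matter only when we count actions.

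\section{Exact Algorithms}

We begin with the structure of leftover functions. Call a set $F\subseteq\N_0$ \emph{$\delta$-thick} if it is a union of intervals with at least $\delta$ elements each.

\begin{example}
Suppose that $p$ costs $3$ and is preceded by projects of costs $7$ and $4$, in this order. Then $p$ loses for the budgets in $[0,2]\cup[4,9]\cup[11,13]$, which is a $3$-thick set. It wins for the budgets $3$ and $10$ and for all budgets from $14$ on. So the winning set has isolated points.
\end{example}

\begin{lemma}\label{lem:leftover}
Let $\sigma$ be a sequence of costs, let $L=L_\sigma$, and let $b,s\in\N_0$.
\begin{enumerate}
\item[(i)] If $s\le L(b)$, then $L(b-s)=L(b)-s$.
\item[(ii)] $L(b+s)\le L(b)+s$.
\item[(iii)] For every $\theta\in\N$, the set $\{b: L(b)<\theta\}$ is $\theta$-thick.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (i) by induction on the length of $\sigma$. The empty sequence is trivial. Let $a$ be the first cost. If $a>b$, then $a$ is skipped from both $b$ and $b-s$. If $a\le b$, then $s\le L(b)\le b-a$, so $a$ is paid from both. In either case, the induction hypothesis applies to the rest of $\sigma$.

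If (ii) failed, then $s\le L(b+s)$, and (i) would give $L(b)=L(b+s)-s>L(b)$.

For (iii), let $L(b)<\theta$ and put $z=b-L(b)$. By (i), $L(z)=0$. By (ii), $L<\theta$ on the whole interval $[z,z+\theta-1]$, and this interval contains $b$.\qed
\end{proof}

For $\delta\in\N$, the \emph{$\delta$-cells} are the intervals $[i\delta,(i+1)\delta-1]$ with $i\in\N_0$. For a finite set $R\subseteq\N_0$, let $\trim_\delta(R)$ consist of the smallest and the largest element of $R$ in each cell that $R$ meets.

\begin{lemma}\label{lem:trim}
A $\delta$-thick set $F$ meets each $\delta$-cell in the union of a prefix and a suffix of that cell, either of which may be empty. Consequently, if $F$ meets $R$, then it meets $\trim_\delta(R)$.
\end{lemma}
\begin{proof}
An interval with at least $\delta$ elements that meets a cell contains one of the cell's ends. A prefix that meets $R$ contains the smallest element of $R$ in the cell, and a suffix that meets $R$ contains the largest one.\qed
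\end{proof}

The next lemma replaces the exponentially many actions by a small family that represents them for both goals.

\begin{lemma}\label{lem:family}
For every priority rule and every $\delta\in\N$, we can compute in time $O(mr(1+D/\delta))$ a family $\mathcal F_\delta$ of actions of size at most $r$, together with their values of $\lambda$, such that the following holds for every action $X$ of size at most $r$.
\begin{enumerate}
\item[(a)] If $\lambda(X)<\delta$, then some $Y\in\mathcal F_\delta$ has $|Y|\le|X|$ and $\lambda(Y)<\delta$.
\item[(b)] Some $Z\in\mathcal F_\delta$ has $|Z|\le|X|$ and $\lambda(Z)>\lambda(X)-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $R_{0,0}=\{B\}$ and $R_{0,j}=\emptyset$ for $j\in[r]$. For $t\in[k]$ and $j\in[0,r]$, compute
\begin{equation}\label{eq:dp}
R_{t,j}=\trim_\delta\{g_a(b): (a,w)\text{ is an option at }t,\ w\le j,\ b\in R_{t-1,j-w}\}.
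\end{equation}
No number is ever rounded. Each element of $R_{t,j}$ is the true remaining budget for some choice of total price $j$ at the first $t$ positions, and we record this choice by a back-pointer. All such budgets lie in $[B-D,B]$, which meets at most $D/\delta+2$ cells. This gives the running time. Let $\mathcal F_\delta$ consist of the actions recorded in $R_{k,0},\dots,R_{k,r}$.

Let $X$ choose the costs $a_1,\dots,a_k$, and let $j_t$ be its total price at the first $t$ positions. Suppose that $F_0,\dots,F_k$ are $\delta$-thick sets with $B\in F_0$ and $g_{a_t}(F_{t-1})\subseteq F_t$ for all $t\in[k]$. We claim that $R_{t,j_t}$ meets $F_t$ for every $t$. This is clear for $t=0$. If $b\in R_{t-1,j_{t-1}}\cap F_{t-1}$, then $g_{a_t}(b)$ lies in $F_t$ and in the set that is trimmed to obtain $R_{t,j_t}$. Lemma~\ref{lem:trim} completes the induction.

For (a), take $F_t=\{b: L_{(a_{t+1},\dots,a_k)}(b)<\delta\}$. These sets are $\delta$-thick by Lemma~\ref{lem:leftover}(iii). They satisfy the other two conditions by definition, and $F_k=[0,\delta-1]$.

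For (b), if $\lambda(X)<\delta$, take the empty action, which is recorded in $R_{k,0}$. Otherwise, let $b_t\ge\delta$ be the budget that remains under $X$ after position $t$, and take $F_t=[b_t-\delta+1,b_t]$. If $a_t>b_{t-1}$, then $a_t$ is skipped from every budget in $F_{t-1}$. If $a_t\le b_{t-1}$, then $b_{t-1}-a_t=b_t\ge\delta$, so $a_t$ is paid from every budget in $F_{t-1}$. In both cases $g_{a_t}(F_{t-1})=F_t$. Every element of $F_k$ exceeds $\lambda(X)-\delta$, as required.\qed
\end{proof}

For the destructive goal, cells as wide as the target's cost lose nothing. This gives our main result.

\begin{theorem}\label{thm:destructive}
For every priority rule $f$, both $f$-DCDC and $f$-DCAC can be solved in time $O(mr\beta)$. On a yes-instance, the algorithm returns a smallest successful action. In particular, for \GC and supported targets, both problems can be solved in time $O(m^2nr)$.
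\end{theorem}
\begin{proof}
An action $X$ makes $p$ lose if and only if $\lambda(X)<x$. By Lemma~\ref{lem:family}(a) with $\delta=x$, the family $\mathcal F_x$ contains a smallest such action whenever one of size at most $r$ exists. The last statement follows from Observation~\ref{obs:beta}.\qed
\end{proof}

The algorithm extends to weighted control. Taking weights equal to costs gives the destructive version of the total-cost measure of~\cite{FJK}.

\begin{corollary}
Suppose that the projects have positive integer weights, written in binary, and that some action makes $p$ lose. For every priority rule and $\epsilon\in(0,1)$, we can find such an action of weight at most $1+\epsilon$ times the minimum in time $O(m^4\beta/\epsilon)$.
\end{corollary}
\begin{proof}
First test the empty action. Otherwise, try each of the at most $m$ possibilities for the largest weight $w$ in an optimal action, and forbid controlling heavier projects. Give each remaining project of weight $\omega$ the price $\lfloor m\omega/(\epsilon w)\rfloor$. The proof of Lemma~\ref{lem:family}(a) works for arbitrary non-negative integer prices, and total prices are at most $m^2/\epsilon$. So we find a successful action of least price in time $O(m^3\beta/\epsilon)$. For the correct $w$, its weight exceeds the optimum by at most $m\cdot\epsilon w/m=\epsilon w$, and the optimum is at least $w$.\qed
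\end{proof}

Next, we identify the property that separates \GC from \AV. The \emph{reach} of a priority rule $f$ measures how much more expensive than a supported project its predecessors can be:
\[
\Gamma_f(\ell)=\max\{c'/c:\ (s',c')\succeq(s,c),\ s\in[\ell],\ s'\in[0,\ell],\ c,c'\in[2^\ell]\}.
\]
For a fixed rational $\alpha>0$, sorting by $s/c^{\alpha}$ has reach at most $\ell^{1/\alpha}$. The case $\alpha=0$ is \AV, whose reach is $2^\ell$.

By the \emph{non-uniform ETH} we mean the following circuit version of the Exponential Time Hypothesis~\cite{IPZ}. There is $\gamma>0$ such that, for all sufficiently large $N$, no Boolean circuit of size at most $2^{\gamma N}$ decides the satisfiability of all 3-CNF formulas with $N$ clauses.

\begin{theorem}\label{thm:dichotomy}
Let $f$ be a priority rule, and restrict $f$-DCDC and $f$-DCAC to supported targets. If $\Gamma_f$ is polynomially bounded, then both problems are in P. Otherwise, assuming the non-uniform ETH, neither is in P.
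\end{theorem}
\begin{proof}
For a supported target, $\beta\le 1+m\Gamma_f(|\I|)$. So the first statement follows from Theorem~\ref{thm:destructive}.

For the second, we use the following encoding of a \textsc{Subset Sum} instance $z_1,\dots,z_h,T$. The target has some cost $c$ and is preceded by projects of costs $cz_1,\dots,cz_h$. For DCAC, these $h$ projects are the spoilers. We set $B=cT$ and $r=h$. The remaining budget is always a multiple of $c$, so $p$ loses exactly when its funded predecessors cost $cT$ in total. In that case, some of the $z_i$ sum to $T$. Conversely, given such a subset, we make exactly its projects present, and they are all funded. The two instances are thus equivalent.

Suppose that $\Gamma_f$ is not polynomially bounded and that one of the two problems is in P. Let $K$ be a constant to be fixed below. There are infinitely many $\ell$ with $\Gamma_f(\ell)\ge\ell^K$. For each of them, fix $(s,c,s',c')$ attaining $\Gamma_f(\ell)$, and let $N=\lfloor (K/4)\log_{10}\ell\rfloor$. For large $\ell$ we have $1\le N\le\ell$.

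The textbook reduction~\cite[Section~34.5.5]{CLRS} turns a 3-CNF formula with $N$ clauses into a \textsc{Subset Sum} instance with at most $8N$ numbers. These numbers and $T$ are smaller than $10^{4N}\le c'/c$. Encode this instance as above with $\ell$ voters. Give $p$ the score $s$ and all other projects the score $s'$, and put $p$ last in the tie-breaking order. Since $cz_i\le c'$, we have $(s',cz_i)\succeq(s',c')\succeq(s,c)$. So $p$ does come last.

The resulting election has length $\ell^{O(1)}$. By hard-wiring $\ell$ and $(s,c,s',c')$, we obtain a circuit of size at most $\ell^d$ for formulas with $N$ clauses, where $d$ does not depend on $K$. If $K\ge 32d/\gamma$, then $\ell^d<10^{4d(N+1)/K}\le 2^{\gamma N}$. This holds for infinitely many $N$, which contradicts the hypothesis.\qed
\end{proof}

The same encoding shows that the linear dependence on $\beta$ cannot be improved by a polynomial factor. Abboud \emph{et al.}~\cite{ABHS} proved that, under the Strong ETH, for every $\epsilon>0$ there is $\gamma>0$ such that \textsc{Subset Sum} with $h$ numbers and target $T$ cannot be solved in time $O(T^{1-\epsilon}2^{\gamma h})$. For \AV, take $c=1$, use one voter who approves everything, and put $p$ last in the tie-breaking order. Then $\beta\le T+1$, and we obtain the following.

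\begin{corollary}
Under the Strong ETH, neither \AV-DCDC nor \AV-DCAC can be solved in time $\beta^{1-\epsilon}|\I|^{O(1)}$ for any $\epsilon>0$.
\end{corollary}

We now turn to the constructive goal. Winning sets need not be thick, and here hardness survives for supported targets. We verify this with the guard construction of~\cite{BFJK,FJK}. In \textsc{Sized Subset Sum}, we ask whether exactly $r$ of the positive integers $z_1,\dots,z_N$ sum to $T$.

\begin{proposition}\label{prop:hard}
For \AV and \GC, both CCDC and CCAC are NP-hard even with three voters, a supported target, and $\beta\le2m$. More precisely, \textsc{Sized Subset Sum} reduces to these instances with the same $r$ and with $m=N+r+2$.
\end{proposition}
\begin{proof}
Let $H=1+T+\sum_i z_i$, $T'=rH+T$, and $x=(r+2)H$. Create $N$ \emph{selection projects} of costs $H+z_i$ and score $3$, and $r+1$ \emph{guards} of cost $x+1$ and score $2$. The target has cost $x$ and score $1$. Both rules scan the selection projects, then the guards, and then $p$. Every project costs at most $2x$, so $\beta\le 2m$.

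For CCDC, let $B=x-T'+\sum_i(H+z_i)$. For CCAC, let the selection projects be the spoilers, and let $B=x+T'$. Consider an action of size at most $r$, and let $y$ be the total cost of the selection projects in it. As $y,T'<x$, all selection projects that are present are funded. They leave $b=x-T'+y$ for CCDC and $b=x+T'-y$ for CCAC, and in both cases $b<2x$.

At least one guard is present. If $b>x$, a guard is funded and less than $x$ remains. Hence $p$ is funded if and only if $b=x$, that is, $y=T'$. By the choice of $H$, this means that the action consists of $r$ selection projects whose numbers sum to $T$.\qed
\end{proof}

Thickness still helps, because the complement of a thick set has a short description. We use this to improve on the enumeration of all $m^r$ actions.

\begin{theorem}\label{thm:mitm}
For every priority rule $f$, both $f$-CCDC and $f$-CCAC can be solved in time $\beta\cdot m^{\lceil r/2\rceil+O(1)}$.
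\end{theorem}
\begin{proof}
Every action of size at most $r$ splits at some $t\in[0,k]$ into a part of size at most $\lceil r/2\rceil$ at positions up to $t$, and a part of size at most $\lfloor r/2\rfloor$ at positions $t+1,\dots,k$. For each $t$, enumerate the at most $m^{\lceil r/2\rceil}$ first parts and sort the budgets they leave.

For each second part, with cost sequence $\sigma$, compute the set $F_\sigma=\{b\in[0,B]:L_\sigma(b)<x\}$ as a sorted list of maximal intervals. To do so, start from $[0,x-1]\cap[0,B]$ and prepend one cost at a time, using
\[
F_{a\sigma}=\big(F_\sigma\cap[0,a-1]\big)\cup\big((F_\sigma+a)\cap[0,B]\big).
\]
Each of these sets lies in $[0,D+x-1]$. By Lemma~\ref{lem:leftover}(iii), all its maximal intervals, except possibly one ending at $B$, have at least $x$ elements. Thus every list has at most $\beta+1$ intervals, and the computation takes time $O(m\beta)$. Finally, $O(\beta)$ binary searches decide whether some first part leaves a budget outside $F_\sigma$.\qed
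\end{proof}

The $r$-SUM conjecture (see~\cite{AL}) states that, for fixed $r\ge3$, \textsc{Sized Subset Sum} cannot be solved in time $O(N^{\lceil r/2\rceil-\epsilon})$ for any $\epsilon>0$. By Proposition~\ref{prop:hard}, it implies that the exponent in Theorem~\ref{thm:mitm} is optimal up to an additive constant.

\section{Approximation Algorithms}

In this section we keep the number of operations exact and allow a small error in the target's cost. Let $\tau_r$ be the largest $y\in[B]$ such that some action of size at most $r$ funds $p$ at cost $y$, and let $\tau_r=0$ if there is no such $y$. By~\eqref{eq:mono}, constructive control is possible if and only if $x\le\tau_r$. In words, $\tau_r$ is the most that the proposer could have asked for with the help of $r$ operations.

\begin{theorem}\label{thm:fptas}
Consider a priority rule and either control operation, and let $\epsilon\in(0,1)$.
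\begin{enumerate}
\item[(i)] In time $O(mr\beta/\epsilon)$, we can either find an action of size at most $r$ that funds $p$, or certify that no such action funds $p$ at cost $x+\lfloor\epsilon x\rfloor$.
\item[(ii)] In time $O(mr\epsilon^{-1}\log 2B)$, we can find $y$ with $y\le\tau_r\le y+\epsilon B$.
\item[(iii)] For \GC and a supported target, we can find $y$ with $y\le\tau_r\le(1+\epsilon)y$ in time $O(m^2nr\epsilon^{-1}\log 2B)$.
\end{enumerate}
In (ii) and (iii), if $y>0$, we also obtain an action of size at most $r$ that funds $p$ at cost $y$.
\end{theorem}
\begin{proof}
We use the following test, with parameters $y$ and $\delta$. Set the cost of $p$ to $y$, compute $\mathcal F_\delta$, and succeed if one of its actions funds $p$. Suppose that an action $X$ of size at most $r$ funds $p$ at cost $y+\delta-1$. Then $\lambda_y(X)\ge y+\delta-1$ by~\eqref{eq:mono}, so the test succeeds by Lemma~\ref{lem:family}(b). A failure therefore certifies that $\tau_r<y+\delta-1$.

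For (i), run the test with $y=x$ and $\delta=\lfloor\epsilon x\rfloor+1$.

For (ii) and (iii), regard $0$ as a success and $B+1$ as a failure. Bisect while keeping a successful lower end and a failing upper end; this does not need the test to be monotone. After $O(\log 2B)$ tests we have a success at some $y$ and a failure at $y+1$.

In (ii), every test uses $\delta=\lfloor\epsilon B\rfloor+1$. It takes time $O(mr/\epsilon)$, and we obtain $\tau_r\le y+\epsilon B$.

In (iii), the test at cost $y'$ uses $\delta=\lfloor\epsilon y'/2\rfloor+1$. By Observation~\ref{obs:beta}, applied with the cost $y'$, it takes time $O(m^2nr/\epsilon)$. We obtain $\tau_r\le y+\lfloor\epsilon(y+1)/2\rfloor\le(1+\epsilon)y$, where the last inequality also holds for $y=0$.\qed
\end{proof}

For \AV, the additive error in (ii) cannot be made multiplicative unless P${}={}$NP.

\begin{observation}
Under \AV with deletions, it is NP-hard to decide whether $\tau_r>0$, even for a supported target.
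\end{observation}
\begin{proof}
Take the CCDC instance of Proposition~\ref{prop:hard}, with $x$ and $b$ as defined there. Double the budget and the selection costs. Replace the guards by $r+1$ copies of each of the costs $2x+2,\ 2x-1,\ 2^J,\ 2^{J-1},\dots,2$, in this order, where $J=\lceil\log_2 2x\rceil$. One voter approves everything, and tie-breaking enforces the order. The selection projects leave $2b<4x$. If $b=x$, then a guard of cost $2x-1$ is funded and one unit reaches $p$. Otherwise, an even amount below $2x-1$ remains after the guards of cost $2x+2$, and the powers of two use it up.\qed
\end{proof}

We next consider the probabilistic measures. Let $\Lose$ be the number of actions of size exactly $r$ after which $p$ loses. Let $\Win(y)$ be the number of actions of size exactly $r$ that fund $p$ at cost $y$. Dividing by a binomial coefficient gives the corresponding probabilities for a uniformly random action.

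Computing $\Lose$ exactly is \#P-hard, even for \GC with one voter who approves everything. Indeed, take projects of costs $z_1,\dots,z_N$, and let $x=1+\sum_i z_i$ and $B=x+T$. Then $p$ loses exactly when the projects that are kept cost more than $T$, so summing over $r$ solves \#\textsc{Knapsack}. Plain sampling gives only an additive estimate. The next theorem gives a deterministic relative estimate, even for exponentially small probabilities.

\begin{theorem}\label{thm:count}
Consider a priority rule and either control operation. Let $\epsilon\in(0,1)$ and $e=\lfloor\epsilon x\rfloor$. In deterministic time polynomial in $|\I|$, $\beta$, and $1/\epsilon$, we can compute numbers $A$ and $A'$ with
\begin{gather*}
(1-\epsilon)\Lose\le A\le(1+\epsilon)\Lose,\\
(1-\epsilon)\Win(x+e)\le A'\le(1+\epsilon)\Win(x-e).
\end{gather*}
In particular, $\Lose$ has an FPTAS for \GC and supported targets.
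\end{theorem}

The proof uses a counting version of trimming. We store a multiset $\mu$ as a list of distinct values with binary multiplicities. We write $\mu(F)$ for the number of its elements in $F$, counted with multiplicity.

\begin{lemma}\label{lem:compress}
Let $\mu$ be a multiset of at most $2^m$ elements of $\N_0$, let $\delta\in\N$, and let $\eta\in(0,1)$. In time polynomial in $m$, $1/\eta$, and the encoding length of $\mu$ and $\delta$, we can compute a multiset $\nu$ of the same cardinality with the following properties. It uses only values of $\mu$, it has $O(m/\eta)$ distinct values in each $\delta$-cell, and $|\nu(F)-\mu(F)|\le\eta\mu(F)$ for every $\delta$-thick set $F$.
\end{lemma}
\begin{proof}
Treat each cell separately, and let $y_1\le\dots\le y_W$ be the elements of $\mu$ in it. We partition the ranks $[W]$ into blocks. Starting from $u=0$, the block after rank $u$ has length $\max\{1,\lfloor\eta u\rfloor\}$, and the last such block is cut off at $\lfloor W/2\rfloor$. We mirror these blocks at the upper end. If $W$ is odd, the middle rank is a block of its own.

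Once $u\ge1/\eta$, each full block multiplies $u$ by at least $1+\eta/2$. So there are $O(\eta^{-1}\log 2W)$ blocks. Every block $[u+1,v]$ with at least two ranks satisfies $v-u\le\eta\min\{u,W-v\}$. To obtain $\nu$, replace every element by the first element of its block. This needs only the block boundaries and the prefix sums of the multiplicities.

Consider a prefix of the cell that contains exactly $y_1,\dots,y_i$. If $i$ is zero or the last rank of a block, its count does not change. Otherwise $u<i<v$ for some block $[u+1,v]$, and its count changes by $v-i\le\eta\min\{i,W-i\}$. Hence both the prefix and the complementary suffix have relative error at most $\eta$. By Lemma~\ref{lem:trim}, $F$ either contains the cell or meets it in a disjoint union of a prefix and a suffix. Summing over the cells proves the claim.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:count}]
Append each controllable project that follows $p$ as a further position with the options $(0,0)$ and $(0,1)$. Let $k\le m$ now denote the total number of positions, and put $\eta=\epsilon/(2m)$. Run the recurrence~\eqref{eq:dp} on multisets $\mu_{t,j}$, using Lemma~\ref{lem:compress} in place of $\trim_\delta$. Compression preserves cardinalities, so no multiset has more than $2^m$ elements. All values stay in $[B-D,B]$, so each multiset has $O((1+D/\delta)m^2/\epsilon)$ distinct values. Below we use only $\delta\ge\epsilon x/m$, which gives the running time.

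Consider the pairs that consist of an element $b$ of some $\mu_{t,j}$, counted with multiplicity, and a choice of options of total price $r-j$ at the positions after $t$. Let $\sigma$ be the cost sequence of this choice. Let $\Phi_t$ count the pairs with $L_\sigma(b)<x$, and let $\Psi_t(\theta)$ count those with $L_\sigma(b)\ge\theta$. For $t=k$, both numbers can be read off the final multisets. If we use the multisets of step $t$ \emph{before} compression, the two counts are exactly $\Phi_{t-1}$ and $\Psi_{t-1}(\theta)$. Note also that $(1-\eta)^k\ge1-\epsilon$ and $(1+\eta)^k\le1+\epsilon$.

To compute $A$, take $\delta=x$. For each $\sigma$, the set $\{b:L_\sigma(b)<x\}$ is $\delta$-thick. Applying Lemma~\ref{lem:compress} and summing over $j$ and over the choices gives $|\Phi_t-\Phi_{t-1}|\le\eta\Phi_{t-1}$. Since $\Phi_0=\Lose$, we output $A=\Phi_k$.

To compute $A'$, take $d=\lfloor\epsilon x/m\rfloor$ and $\delta=d+1$. For $\theta\ge0$, let $F$ be the union of the intervals $[b-d,b]$ over all $b$ with $L_\sigma(b)\ge\theta+d$. This set is $\delta$-thick, and Lemma~\ref{lem:leftover}(i) gives
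\[
\{b:L_\sigma(b)\ge\theta+d\}\subseteq F\subseteq\{b:L_\sigma(b)\ge\theta\}.
\]
Applying Lemma~\ref{lem:compress} to $F$ and summing, we get
\[
\Psi_t(\theta)\ge(1-\eta)\Psi_{t-1}(\theta+d)\quad\text{and}\quad\Psi_t(\theta+d)\le(1+\eta)\Psi_{t-1}(\theta).
\]
Since $kd\le e<x$, iterating these bounds yields
\[
(1-\epsilon)\Psi_0(x+e)\le\Psi_k(x)\le(1+\epsilon)\Psi_0(x-e).
\]
Now $\Psi_0(\theta)$ counts the actions of size $r$ with $\lambda_x(X)\ge\theta$. By~\eqref{eq:mono}, $\Psi_0(x+e)\ge\Win(x+e)$ and $\Psi_0(x-e)\le\Win(x-e)$. We output $A'=\Psi_k(x)$.\qed
\end{proof}

\section{Smoothed Complexity}

We return to exact computation. Fix an arbitrary instance, except for the target's cost $x$. Let $C\in[B]$ and $\phi\ge1$. We call $x$ \emph{$(C,\phi)$-perturbed} if it is drawn from a distribution on $[C]$ that gives every value probability at most $\phi/C$. For example, $x$ may be uniform on any interval within $[C]$ that has at least $C/\phi$ elements. Let $D^*$ and $\beta^*=1+D^*/C$ be the values of $D$ and $\beta$ for $x=C$. Then $D\le D^*$ for every $x\in[C]$.

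\begin{theorem}\label{thm:smooth}
For every priority rule, each of CCDC, CCAC, DCDC, and DCAC has a deterministic algorithm that is correct on every input and has expected running time $O(mr\phi\beta^*\log 2B)$ when the target's cost is $(C,\phi)$-perturbed. This bound is
\begin{enumerate}
\item[(i)] $O(mr\phi\log 2B)$ for every priority rule, if $C=B$;
\item[(ii)] $O(m^2nr\phi\log 2B)$ for every $C$, under \GC with a supported target.
\end{enumerate}
\end{theorem}
\begin{proof}
For the destructive goal, we use Theorem~\ref{thm:destructive}. The expectation of $\beta$ is at most $1+\sum_{y=1}^C(\phi/C)(D^*/y)=O(\phi\beta^*\log 2B)$.

For the constructive goal, let $M(y)$ be the maximum of $\lambda_y(X)$ over all actions $X$ of size at most $r$. We must decide whether $M(x)\ge x$. The algorithm runs one round for each $\delta=2^i$, with $i$ decreasing from $\lceil\log_2(B+1)\rceil$ to $0$. In each round, it computes $\mathcal F_\delta$ and the largest value $\widetilde M$ of $\lambda$ on this family. By Lemma~\ref{lem:family}(b),
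\[
M(x)-\delta<\widetilde M\le M(x).
\]
If $\widetilde M\ge x$, the algorithm answers yes and returns the action. If $\widetilde M\le x-\delta$, it answers no. Both answers are correct, and for $\delta=1$ one of the two cases always applies.

If the round with parameter $\delta$ gives no answer, then $|x-M(x)|<\delta$. By~\eqref{eq:mono}, $M$ is non-increasing, so the integer-valued function $y\mapsto y-M(y)$ is strictly increasing. Hence fewer than $2\delta$ values of $x$ satisfy this inequality.

The first round takes time $O(mr)$. A later round with parameter $\delta$ is run only if the round with parameter $2\delta$ gave no answer, which has probability at most $\min\{1,4\delta\phi/C\}$. It takes time $O(mr(1+D^*/\delta))$. Its expected cost is therefore $O(mr(1+\phi D^*/C))=O(mr\phi\beta^*)$, and there are $O(\log 2B)$ rounds.

Finally, $\beta^*\le2$ if $C=B$, which gives (i). Observation~\ref{obs:beta} gives (ii).\qed
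\end{proof}

Running the algorithm for each $r\le m$ gives the exact minimum number of operations, at the price of another factor of at most $m$.

\section{Conclusions}

Destructive control under \GC takes polynomial time for every project that has a supporter. For all priority rules, both goals, and both operations, an inverse-polynomial perturbation of the target's cost, relative to the budget, suffices for an exact algorithm with polynomial expected time. So the worst-case lower bounds of~\cite{FJK,SS} leave much more room for computing control-based measures than they suggest.

Several questions remain. First, can the factor $r$ in Theorem~\ref{thm:destructive} be removed? Second, does constructive control stay smoothed polynomial if only the budget is perturbed? Third, our arguments use a single shared budget, and it would be useful to know what survives under additional spending limits for districts or categories. Finally, control under Phragm\'en's rule and the Method of Equal Shares is NP-hard already with unit costs~\cite{FJK}, so efficient algorithms for these rules will have to exploit a different kind of structure.

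\end{document}
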